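\documentclass{article}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage[T1]{fontenc}
\usepackage[colorlinks = true, linkcolor = blue, urlcolor = blue, citecolor = red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Short Proofs for Differentially Private Online Collaborative Recommendation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gilbert, Liu and Yu determined, up to a logarithmic factor, how private an accurate online collaborative recommendation system can be. They proved a lower bound on the privacy parameter and nearly matched it with an algorithm called p-REC. We give short, self-contained proofs of both theorems. The lower bound follows from one random instance and one betting score. The guarantees of p-REC follow from one averaging observation and one count. Our lower bound is also stronger than the original: when the client's diversity of preferences is polynomially smaller than the number of rounds, it shows that the privacy of p-REC is optimal up to a constant factor.
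\end{abstract}

\section{Introduction}
Suppose that a music service suggests one new release to a listener each day, guided by the votes of its other users. Good suggestions must reflect the votes of those who share the listener's taste, so over time the listener learns something about those votes. How much must be revealed?

Gilbert, Liu and Yu~\cite{GLY} posed this question in terms of $\epsilon$-differential privacy~\cite{DMNS} and answered it with two theorems. The first bounds $\epsilon$ from below for every algorithm whose loss is polynomially smaller than the number of rounds. The second shows that their p-REC algorithm comes within a logarithmic factor of this bound while keeping its loss small. Both proofs begin with a special setting, and both involve a long case analysis.

We first reprove the lower bound. A gambler places a bet whenever the algorithm departs from a randomly chosen sequence of objects. With one group of voters the gambler cannot expect to gain, and with another group the gambler gains exponentially. Privacy limits the ratio between the two outcomes, and this gives all the terms of the bound.

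We then reprove the guarantees of p-REC, with the algorithm and its parameters unchanged. Neither proof needs a special setting or any lemma of~\cite{GLY}. Section~\ref{sec:results} states the results and compares the proofs.

\section{Model and Problem Statement}\label{sec:model}
\subsection{Recommendation System Model}
The model is that of~\cite{GLY}. There are a \emph{client} $C$, a set $\U$ of \emph{voters}, and $T$ rounds. Round $t$ has its own set $\B_t$ of $m$ \emph{objects}, where $m \ge 2$ is a constant. The client likes a non-empty subset of $\B_t$ and dislikes the rest. In round $t$, every voter votes for one object of $\B_t$, the algorithm recommends an object $b_t \in \B_t$, and it is then told whether $C$ likes $b_t$. Thus $b_t$ is a function of the algorithm's coins, the votes in rounds $1, \dots, t$, and the feedback in rounds $1, \dots, t-1$.

The table $\V$ of all the votes is a \emph{voting pattern}, and $\A(C, \V)$ denotes the random sequence $b = (b_1, \dots, b_T)$ produced by algorithm $\A$. The \emph{loss} is the number of disliked objects in $b$.

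\subsection{Notations}
Fix integers $D, R \in \{0, \dots, T\}$ and $n, P \ge 1$. A \emph{peer} of $C$ is a voter who votes for a disliked object in at most $R$ rounds. We call an instance $(C, \V)$ \emph{admissible} if it has at most $n$ voters, at least $P$ of them are peers, and there are at most $D$ rounds in which $C$ likes two or more objects. The parameter $D$ bounds the client's \emph{diversity of preferences}.

We assume $n \ge 2P$. This is implicit in~\cite{GLY}, whose lower bound uses a pattern with $2P$ voters. It is also necessary: if $n < 2P$ and $D = R = 0$, following the majority has no loss and leaks nothing. For p-REC we assume $T/(R+1) \ge m$, which holds for large $T$ under the standing assumption of~\cite{GLY} that $R = O(T^\eta)$ with $\eta < 1$. Their assumption $P \ge 6m$ will not be needed.

\subsection{Loss/Privacy Goal}
An algorithm has \emph{worst-case expected loss $L$} if its expected loss is at most $L$ on every admissible instance. Necessarily $L \ge \frac12$: two groups of $P$ voters may disagree in the first round only, and the client may side with either group.

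Two voting patterns are \emph{adjacent} if one is obtained from the other by deleting a voter together with all of that voter's votes.

\begin{definition}[$\epsilon$-Differential Privacy]\label{def:dp}
An algorithm $\A$ is $\epsilon$-differentially private if, whenever $(C, \V)$ and $(C, \V')$ are admissible and $\V, \V'$ are adjacent, every sequence $b$ satisfies $\Pr[\A(C, \V) = b] \le e^{\epsilon} \Pr[\A(C, \V') = b]$.
\end{definition}

Summing over $b$ gives the same inequality for the probability of any event, and for the expectation of any non-negative function of $b$. The restriction to admissible instances is used in the analysis of p-REC in~\cite{GLY}, although it is not written into the definition there. It only makes a lower bound stronger.

\subsection{Power of the Adversary}
An \emph{oblivious} adversary fixes the instance beforehand. An \emph{adaptive} adversary chooses the preferences and votes of round $t$ as a function of $b_1, \dots, b_{t-1}$, subject to the resulting instance being admissible. For privacy, we compare two executions against the same adaptive strategy, with one voter deleted in one of them. Randomized adversaries are handled by conditioning on their coins.

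\section{Related Work}
\paragraph{The Original Proofs.} The closest work is~\cite{GLY}, and we know of no other proof of its two theorems. Besides the model and the algorithm, we keep three of its ideas. The first is to scatter rounds of disagreement at random among rounds of agreement. The second is to pass from one client to another through a pattern containing the peers of both. The third is that a round of p-REC can leak only if a constant fraction of the surviving voters lose credit in it.

\paragraph{Differentially Private Online Learning.} Later work gives algorithms and lower bounds for private prediction from experts~\cite{AFKT, LY} and for private online classification~\cite{LWY}. There, adjacent inputs differ in the data of one round. Here they differ in one voter, who takes part in every round.

\paragraph{Betting and Auditing.} Proving lower bounds by chaining adjacent inputs is standard; see, e.g.,~\cite{HT}. Our score is a test supermartingale in the sense of Ville~\cite{Ville}, and judging a bet by its expected logarithm goes back to Kelly~\cite{Kelly}. In privacy auditing, lower bounds on $\epsilon$ have been obtained from guesses about randomly planted data~\cite{SNJ} and from betting~\cite{GDRR}. Our part is the choice of a bet that suits this model.

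\paragraph{Stability and Charging.} Lemma~\ref{lem:stable} reduces the sampling rule of p-REC to the usual calculation for the exponential mechanism~\cite{MT}. The count in Lemma~\ref{lem:count} is modeled on the harmonic-sum analysis of greedy set cover~\cite{Chvatal}.

\section{Our Results and Contributions}\label{sec:results}
\paragraph{Main results.} We give new proofs of Theorems~1 and~2 of~\cite{GLY}. The first is the lower bound:

\begin{theorem}\label{thm:lower}
If an $\epsilon$-differentially private algorithm has worst-case expected loss $L = o(T)$ against oblivious adversaries, then $\epsilon = \Omega(\frac1P(D + R + \log\frac{T}{L}))$. In particular, $\epsilon = \Omega(\frac1P(D + R + \log T))$ when $L = O(T^\beta)$ for a constant $\beta < 1$.
\end{theorem}

The second concerns p-REC, which is described in Section~\ref{sec:algorithm}:

\begin{theorem}\label{thm:upper}
Against adaptive adversaries, p-REC has worst-case expected loss $O((R+1)\log\frac{n}{P})$ and is $O(\frac1P(D + R + 1)\log\frac{T}{R+1})$-differentially private.
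\end{theorem}

We obtain Theorem~\ref{thm:lower} by substituting two values of $k$ into one inequality:

\begin{theorem}\label{thm:explicit}
If an $\epsilon$-differentially private algorithm has worst-case expected loss $L$ against oblivious adversaries, then for every integer $k$ with $1 \le k \le \min\{D + R + 1, T\}$,
\[
\epsilon \ge \frac{k}{8P}\left(\ln\frac{T}{L + k} - 4\right).
\]
\end{theorem}

\paragraph{Discussion of our results.} The lower bound of~\cite{GLY} consists of two separate arguments. The logarithmic term comes from an inductive construction of a client (their Lemma~8). The term $D + R$ comes from sorting the rounds into four cases by the algorithm's conditional behavior, estimating loss or relative entropy in each case, and correcting for inadmissible instances with a Chernoff bound (their Theorem~15). Our proof uses one construction, which is always admissible, and it never classifies the algorithm's behavior.

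For p-REC, most of the work in~\cite{GLY} goes into bounding the leakage of one round (their Lemmas~3, 4, 5, 12 and~13). Lemma~\ref{lem:stable} replaces these five lemmas. A single count then replaces the two potential arguments for loss and privacy. The price is a larger constant in the privacy bound, $192$ in place of $36$.

Theorem~\ref{thm:explicit} also removes the logarithmic gap in privacy over a wide range. If $D$, $R$ and $L$ are all $O(T^\beta)$ for a constant $\beta < 1$, then $k = D + R + 1$ gives
\[
\epsilon = \Omega\left(\tfrac1P(D + R + 1)\log T\right),
\]
which matches Theorem~\ref{thm:upper} up to a constant factor.

\section{Preliminaries}\label{sec:prelim}
This section concerns the sampling rule of p-REC and is not needed for the lower bound. Write $H = T/(R+1)$, so that $H \ge m \ge 2$. The parameters of p-REC are
\[
\gamma = \frac{m}{3H - 1}, \qquad \lambda = 2m\ln H, \qquad \rho = \frac{1}{2m}.
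\]
Note that $0 < \gamma < 1$ and $e^{\lambda\rho} = H$. Let $\phi(z) = \max\{e^{\lambda z}, H\} - H$, which vanishes exactly when $z \le \rho$. For a probability vector $x$ on $m$ objects, define
\[
p_j(x) = \frac{\gamma}{m} + (1 - \gamma)\frac{\phi(x_j)}{\sum_i \phi(x_i)}.
\]
Some $x_i$ is at least $\frac1m$, so the denominator is at least $\phi(\frac1m) = H^2 - H > 0$.

\begin{lemma}\label{lem:stable}
If probability vectors $x, x'$ satisfy $|x_i - x_i'| \le \delta$ for all $i$, then $|\ln p_j(x) - \ln p_j(x')| \le 12\lambda\delta$ for all $j$.
\end{lemma}
\begin{proof}
We have $p_j = q_j / \sum_i q_i$, where
\[
q_j = \frac{\gamma}{m}\sum_i \phi(x_i) + (1 - \gamma)\phi(x_j) \ge \frac{H^2 - H}{3H - 1} \ge \frac{H}{5}.
\]
The coefficients in $q_j$ sum to $1$, so $q_j + H$ is an average, with fixed weights, of the numbers $\phi(x_i) + H = \max\{e^{\lambda x_i}, H\}$. Hence $\ln(q_j + H)$ changes by at most $\lambda\delta$ when $x$ is replaced by $x'$. For $q \ge H/5$ we have $\frac1q \le \frac{6}{q + H}$, and integrating this shows that $\ln q_j$ changes by at most $6\lambda\delta$. As this holds for every $j$, it also holds for $\ln\sum_i q_i$. Adding the two changes gives the lemma.
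\end{proof}

\section{The General Setting where \texorpdfstring{$D + R \ge 0$}{D + R >= 0}}
\subsection{Lower Bound}
Here is the idea. Each round has a random target object, and about $k$ rounds are secretly marked. Whenever the algorithm misses the target, a gambler bets that the round is marked. If the voters always vote for the target, the algorithm cannot tell whether the current round is marked, so the gambler has no advantage. If the voters withhold the target in the marked rounds, the algorithm misses in half of these rounds or more on average. It seldom misses elsewhere, because its loss is small. The gambler then does very well.

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
We may assume $L + k \le T$, since otherwise the bound is negative.

\paragraph{The instances.} For each round $t$, draw a uniform \emph{target} $a_t \in \B_t$ and a bit $s_t$ with $\Pr[s_t = 1] = k/T$, all independently. Let $\tau$ be the first round with $s_1 + \dots + s_\tau = k$, or $\tau = T$ if there is none. Round $t$ is \emph{marked} if $t \le \tau$ and $s_t = 1$. Using two fixed disjoint groups of $P$ voters, define two patterns and two clients:
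\begin{itemize}
\item $\V$ consists of the first group, who vote for $a_t$ in every round.
\item $\V'$ consists of the second group, who vote for the first object of $\B_t$ in marked rounds and for $a_t$ in all other rounds.
\item $C$ likes every object in the first $D$ marked rounds (in all marked rounds, if there are fewer), and only $a_t$ in all other rounds.
\item $C'$ agrees with $C$, except that in round $\tau$ it likes only the object voted for in $\V'$.
\end{itemize}
Each client likes several objects in at most $D$ rounds. The first group are peers of $C$. The client $C'$ can dislike a vote of the second group only in a marked round before $\tau$ that is not among the first $D$. There are at most $k - 1 \le D + R$ marked rounds before $\tau$, so the second group are peers of $C'$. Hence $(C, \V)$ and $(C', \V')$ are admissible. As $n \ge 2P$, each stays admissible when voters of the other group are added.

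\paragraph{The score.} A \emph{miss} is a round $t \le \tau$ with $b_t \ne a_t$. Let $F = \prod_{t=1}^T F_t$, where
\[
F_t = \begin{cases}
T/(L + k) & \text{if $t$ is a marked miss},\\
L/(L + k) & \text{if $t$ is an unmarked miss},\\
1 & \text{otherwise}.
\end{cases}
\]
Write $\E$ and $\E'$ for expectations over $a$, $s$ and the algorithm's coins in the executions $\A(C, \V)$ and $\A(C', \V')$, respectively.

Fix $a$ and $s$ for a moment, so that $F$ is a positive function of $b_1, \dots, b_\tau$, and consider the chain
\[
(C, \V) \;\longrightarrow\; (C, \V \cup \V') \;\longrightarrow\; (C', \V \cup \V') \;\longrightarrow\; (C', \V').
\]
The first step adds $P$ voters and the last deletes $P$ voters, so each multiplies the expectation of $F$ by at most $e^{P\epsilon}$. The middle step does not affect $b_1, \dots, b_\tau$, because the clients agree before round $\tau$. Averaging over $a$ and $s$ gives
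\begin{equation}\label{eq:chain}
\E'[F] \le e^{2P\epsilon}\,\E[F].
\end{equation}

\paragraph{The execution $\A(C, \V)$.} Condition on the coins, on $a$, and on $s_1, \dots, s_{t-1}$. This determines $F_1, \dots, F_{t-1}$, the recommendation $b_t$, and whether $t \le \tau$. It therefore determines whether $t$ is a miss, while $s_t$ is still $1$ with probability $k/T$. So either $F_t = 1$, or $F_t$ has conditional expectation
\[
\frac{k}{T} \cdot \frac{T}{L + k} + \left(1 - \frac{k}{T}\right)\frac{L}{L + k} \le 1.
\]
Applying this for $t = T, \dots, 1$ gives $\E[F] \le 1$.

\paragraph{The execution $\A(C', \V')$.} The number of marked rounds is $\min\{S, k\}$, where $S = \sum_t s_t$ has mean $k$ and second moment at most $k^2 + k \le 2k^2$. Since $\min\{S, k\} \ge S - S^2/(4k)$, the expected number of marked rounds is at least $k/2$.

Condition on the coins, on $s$, and on $a_1, \dots, a_{t-1}$. If $t$ is marked, this determines $b_t$, while $a_t$ is still uniform. So a marked round is a miss with probability $1 - \frac1m \ge \frac12$, and the expected number of marked misses is at least $k/4$. Every unmarked miss is a loss for $C'$, so the expected number of unmarked misses is at most $L$.

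Combining \eqref{eq:chain} and $\E[F] \le 1$ with Jensen's inequality and these two counts,
\[
2P\epsilon \ge \ln\E'[F] \ge \E'[\ln F] \ge \frac{k}{4}\ln\frac{T}{L + k} - L\ln\left(1 + \frac{k}{L}\right).
\]
The theorem follows because $L\ln(1 + k/L) \le k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $k = 1$ in Theorem~\ref{thm:explicit}. Since $L + 1 \le 3L = o(T)$, we get $\epsilon = \Omega(\frac1P\log\frac{T}{L})$. Next take $k = \min\{D + R + 1, \lceil T/200 \rceil\}$, which is at least $(D + R)/400$ because $D + R \le 2T$. For large $T$ we have $L + k \le T/e^5$, so $\epsilon \ge \frac{k}{8P} = \Omega(\frac1P(D + R))$. The average of the two bounds is the desired one.
\end{proof}

\subsection{Algorithm}\label{sec:algorithm}
We recall the p-REC algorithm of~\cite{GLY}, using the parameters of Section~\ref{sec:prelim}. Voter $i$ holds two credits, initially $d_i = 2D$ and $r_i = 2R + 1$, and \emph{survives} as long as $r_i > 0$ and $d_i + r_i > 0$. Round $t$ proceeds as follows.
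\begin{enumerate}
\item For each $j \in \B_t$, let $x_j$ be the fraction of the survivors who vote for $j$.
\item With probability $\gamma$, \emph{explore} by drawing $b_t$ uniformly from $\B_t$. Otherwise draw $b_t = j$ with probability proportional to $\phi(x_j)$. Overall, $j$ is recommended with probability $p_j(x)$.
\item If $b_t$ is disliked, subtract $1$ from $r_i$ for each voter $i$ who voted for $b_t$. If $b_t$ is liked, subtract $1$ from $d_i$ for each voter $i$ who did not.
\end{enumerate}
We say that a voter who loses a credit is \emph{charged}. A peer loses $r$-credit at most $R$ times. It is charged at most $D + R$ times in all, since a charge means that its vote was disliked or that the client liked two objects. Hence peers always survive.

Fixing the sequence $b$ fixes all the votes, preferences and credits, even for an adaptive adversary. Given $b$, let $W_t$ be the number of survivors at the start of round $t$, and let $c_t$ be the number of them who are charged in that round.

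\begin{lemma}\label{lem:count}
For every sequence $b$,
\[
\sum_{t:\ b_t \text{ disliked}} \frac{c_t}{W_t} \le (2R + 1)\left(1 + \ln\frac{n}{P}\right)
\quad\text{and}\quad
\sum_{t=1}^T \frac{c_t}{W_t^2} \le (2D + 2R + 1)\frac{2}{P}.
\]
\end{lemma}
\begin{proof}
Credits never increase, so the set of survivors only shrinks. Number the voters $1, 2, \dots$ from the longest-surviving to the shortest-surviving. If voter $i$ is a survivor in round $t$, then so are voters $1, \dots, i$ and all the peers, and thus $W_t \ge \max\{i, P\}$. As a survivor, voter $i$ is charged at most $2R + 1$ times in rounds with $b_t$ disliked, and at most $2D + 2R + 1$ times in all. Now split each sum by the voter charged, and use
\[
\sum_{i=1}^n \frac{1}{\max\{i, P\}} \le 1 + \ln\frac{n}{P}
\quad\text{and}\quad
\sum_{i=1}^n \frac{1}{\max\{i, P\}^2} \le \frac{2}{P}. \qedhere
\]
\end{proof}

Theorem~\ref{thm:upper} is the combination of Theorems~\ref{thm:loss} and~\ref{thm:privacy} below.

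\paragraph{Loss analysis of p-REC.} The first sum of Lemma~\ref{lem:count} controls the loss.

\begin{theorem}\label{thm:loss}
Against adaptive adversaries, the expected loss of p-REC is at most $2m(2R + 1)(1 + \ln\frac{n}{P}) + m(R + 1)$.
\end{theorem}
\begin{proof}
If a disliked object $b_t$ is drawn without exploring, then $\phi(x_{b_t}) > 0$, so $c_t/W_t = x_{b_t} > \frac{1}{2m}$. By Lemma~\ref{lem:count}, this happens at most $2m(2R + 1)(1 + \ln\frac{n}{P})$ times. The expected number of exploring rounds is $\gamma T \le mT/H = m(R + 1)$.
\end{proof}

\paragraph{Privacy analysis of p-REC.} The second sum controls the privacy.

\begin{theorem}\label{thm:privacy}
Against adaptive adversaries, p-REC is $\epsilon$-differentially private with $\epsilon = \frac{192m^2}{P}(2D + 2R + 1)\ln\frac{T}{R + 1}$.
\end{theorem}
\begin{proof}
Fix a sequence $b$ and two executions on admissible instances, the second obtained from the first by deleting a voter $u$. Let $W_t$ and $c_t$ refer to the first execution. A voter's credits depend only on that voter's votes, on $b$ and on the feedback, so every voter other than $u$ has the same credits in both executions. Let $x$ and $x'$ be the two vectors of fractions in round $t$, and put $\mathcal{E}_t = \ln p_{b_t}(x) - \ln p_{b_t}(x')$. The logarithm of the ratio of the two probabilities of $b$ is $\sum_t \mathcal{E}_t$. We claim that
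\begin{equation}\label{eq:round}
|\mathcal{E}_t| \le 48m\lambda \cdot \frac{c_t}{W_t^2}.
\end{equation}
If $u$ is no longer a survivor, then $x = x'$ and $\mathcal{E}_t = 0$. Otherwise the second execution has $W_t - 1 \ge P$ survivors, so $W_t - 1 \ge W_t/2$.
\begin{itemize}
\item Suppose $c_t > W_t/(4m)$. We have $x - x' = (v - x')/W_t$, where $v$ is the indicator vector of $u$'s vote. Lemma~\ref{lem:stable} with $\delta = 1/W_t$ gives $|\mathcal{E}_t| \le 12\lambda/W_t$, which implies \eqref{eq:round}.
\item Suppose $c_t \le W_t/(4m)$. Then in each execution at most a $\rho$ fraction of the survivors are charged. If $b_t$ is disliked, these are the survivors who voted for $b_t$, so $\phi$ vanishes on $b_t$ and both probabilities are $\frac{\gamma}{m}$. If $b_t$ is liked, they are the survivors who voted for other objects, so $\phi$ vanishes on all other objects and both probabilities are $\frac{\gamma}{m} + 1 - \gamma$. Either way $\mathcal{E}_t = 0$.
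\end{itemize}
Summing \eqref{eq:round} with Lemma~\ref{lem:count} gives $|\sum_t \mathcal{E}_t| \le 96m\lambda(2D + 2R + 1)/P$. This is the stated $\epsilon$, because $\lambda = 2m\ln\frac{T}{R+1}$.
\end{proof}

\end{document}
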